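\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\makeatletter
\renewcommand{\ALG@name}{Mechanism}
\makeatother

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf One Winner per Group: \\ A Short Proof of the Two-Query Distortion Bound \\ for Matching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Amanatidis, Birmpas, Filos-Ratsikas and Voudouris proved that a deterministic mechanism that sees the rankings of $n$ agents, and asks each of them for two values, can achieve distortion $O(\sqrt n)$. Their theorem covers One-Sided Matching and, more generally, graph problems in which feasible solutions have constant maximum degree and all small matchings extend to feasible solutions. We give a proof that consists of a single count and uses no lemma. It rests on a different mechanism, whose queries are adaptive: take one greedy step among all agents, and then one in each of $\lceil\sqrt n\rceil$ arbitrary groups of about equal size. The distortion is at most $\lceil\sqrt n\rceil+1$ for One-Sided Matching, and the same count handles the general problem. Grouping also shortens the analysis of the original, non-adaptive mechanism for the general problem.
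\end{abstract}

\section{Introduction}\label{sec:intro}

A mechanism that matches agents to items using only their rankings cannot tell a strong preference from a weak one. The resulting loss of social welfare is measured by the \emph{distortion} \citep{PR06}; see \citet{survey} for background. To reduce this loss, \citet{ABFV21} allowed the mechanism to \emph{query} a few of the numerical values behind the rankings. In One-Sided Matching with $n$ agents, every deterministic mechanism with a constant number $\lambda$ of queries per agent has distortion $\Omega(n^{1/\lambda})$ \citep{ABFV22}. The main theorem of \citet{ABFV24} is that this bound can be attained for $\lambda=2$: two queries give distortion $O(\sqrt n)$, with no randomization and no normalization of the values, both for One-Sided Matching and for a wide class of problems on graphs.

We know of two ways to prove the upper bound. The original one constructs a \emph{sufficiently representative assignment} of agents to items, which tells the mechanism where to ask its second query. A recent one, due to \citet{AFV26}, treats One-Sided Matching. It derives a threshold from the first answers and builds a maximal matching among the pairs that reach it. Each proof first establishes a structural property and then turns it into a welfare guarantee. This suggests the following question.

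\begin{quote}
\emph{Can the two-query bound be proved directly, with neither a representative assignment nor a threshold?}
\end{quote}

\subsection{Results and Technical Overview}\label{sec:results}

We show that it can. Our mechanism repeats one operation, which we call an \emph{auction} although nobody pays: some agents report their values for their favorite free items, and the agent with the highest report gets her item. We hold one auction among all agents, and then one in each of $q=\lceil\sqrt n\rceil$ arbitrary groups of at most $q$ agents.

Consider the item that an agent receives in an optimal matching. If it is free when her group bids, then she values it at most as much as the winning bid of her group. Only one item is sold per auction, so this accounts for all but $q+1$ agents. Each of those has value at most the first winning bid. Every winning bid is thus used at most $q+1$ times, and the distortion is at most $q+1$ (Theorem~\ref{thm:matching}).

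The auctions select at most $q+1$ edges, which is why the general problem needs no further idea. There, feasible solutions have maximum degree $k$, and every matching with at most $n/(3k)$ edges lies in a feasible solution. The same count gives distortion at most $4k(q+1)$ when $n\ge 3k(q+1)$. For the finitely many other $n$, the first auction alone gives $3k^2(q+1)$ (Theorem~\ref{thm:general}). The bound of \citet{ABFV24} is $1+10k^2\sqrt n$. Our mechanism takes $O(n^2)$ time, plus the time to complete one small matching to a feasible solution.

\paragraph{Comparison with earlier proofs.}
\citet{ABFV24} prove an existence theorem for their assignments, split the optimal welfare into three parts, and compare each part with a maximum-weight solution for the revealed values. For general graphs they also decompose a graph of degree two into three matchings and truncate the best one. The proofs of Theorems~\ref{thm:matching} and~\ref{thm:general} need no existence theorem, no optimization over feasible solutions, no decomposition and no truncation.

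\citet{AFV26} prove a maximality lemma, sort the optimal edges into three types, and charge them to adjacent edges of their matching or to the threshold. Their argument handles any number of queries and becomes shorter for two. It still has to choose a threshold, show maximality, and play the size of the matching, which depends on the values, against its weight. That matching can also have linear size, so it need not extend to a feasible solution of the general problem. In our proof the only two quantities, the number of auctions and the size of a group, are fixed before the input is read. The mechanism does nothing with the answers except compare them.

\paragraph{Scope.}
Our second query depends on earlier answers. The query model permits this \citep{ABFV22,AFV26}, but the mechanisms of \citet{ABFV24} do not make use of it, and their Theorems~1 and~4 are phrased as guarantees for those particular mechanisms. We therefore prove these guarantees as well (Theorem~\ref{thm:nonadaptive}). That proof keeps the original serial dictatorship argument, and its new part is a grouping step that replaces the decomposition and truncation. We do not revisit the lower bounds or the results on voting.

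\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:matching} contains the whole proof for One-Sided Matching, and Section~\ref{sec:general} treats general graphs. Section~\ref{sec:open} lists two questions.

\subsection{Additional Related Work}

\citet{ES25} extended the two-query result to distortion $O(\lambda n^{1/\lambda})$ with $\lambda$ queries for One-Sided Matching, and \citet{AFV26} improved this to $2+(n-2)^{1/\lambda}$.

Several of our ingredients come from earlier work. An auction among all unmatched agents is a step of the classical greedy matching algorithm, which \citet{CR22} implement with $O(n^2)$ queries. The mechanism of \citet{AFV26} starts with the same step as ours, and it also goes on to ask agents about their favorite free items. The proof of \citet{ABFV24} already bounds $\sqrt n$ exceptional agents by the largest value, and the agents assigned to one item by the best among them. In submodular maximization, greedy steps have been restricted to blocks of the input \citep{BHZ13} and to random samples \citep{MBKVK15}. What we add is the observation that, with one winner per group, \emph{arbitrary} groups give the optimal order of distortion in the worst case.

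\section{Preliminaries on Matchings, Queries, and Distortion}\label{sec:prelim}

An instance of One-Sided Matching has a set $\N$ of $n$ agents, a set $\A$ of $n$ items, and a value $v_{i,j}\ge0$ for each agent $i$ and item $j$. The \emph{social welfare} of a perfect matching $X:\N\to\A$ is $\SW(X)=\sum_{i\in\N}v_{i,X(i)}$.

The values are hidden. A \emph{two-query mechanism} receives from each agent a ranking of the items by non-increasing value, with ties broken arbitrarily. It may ask each agent for her value for at most two items, and may choose each query in the light of earlier answers. It then outputs a perfect matching. All mechanisms in this paper are deterministic.

\begin{definition}\label{def:distortion}
A mechanism has \emph{distortion} at most $D$ on instances of size $n$ if, on every such instance, its output $Y$ satisfies $\SW(X)\le D\cdot\SW(Y)$ for every feasible solution $X$.
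\end{definition}

Throughout, $q=\lceil\sqrt n\rceil$. Since $n\le q^2$, the agents can be partitioned into $q$ groups of at most $q$ agents each. Groups may be empty.

\section{A Two-Query Mechanism for One-Sided Matching}\label{sec:matching}

Mechanism~\ref{alg:matching} holds $q+1$ auctions, numbered $0,\dots,q$. An agent belongs to $S_0$ and to exactly one other set $S_r$, so she is queried at most twice. Each query requires one scan of a ranking, and the running time is $O(n^2)$.

\begin{algorithm}[ht]
\caption{\textsc{Match-GroupAuctions}}\label{alg:matching}
\begin{algorithmic}[1]
\State Let $S_0=\N$, and partition $\N$ arbitrarily into groups $S_1,\dots,S_q$ of size at most $q$
\For{$r=0,1,\dots,q$}
  \State Ask each unmatched agent in $S_r$ for her \emph{bid}: her value for her top-ranked free item
  \State Match a highest bidder, if there is one, to the item she bid on
\EndFor
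\State \Return any perfect matching $Y$ that contains the matched pairs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matching}
For One-Sided Matching, the adaptive two-query mechanism \textsc{Match-GroupAuctions} has distortion at most $\lceil\sqrt n\rceil+1$.
\end{theorem}

\begin{proof}
Let $b_r$ be the winning bid of auction $r$, or $0$ if nobody bids. Then $\SW(Y)\ge b_0+\dots+b_q$. In auction $0$ every agent bids on her top item, so $b_0$ is the largest value in the instance.

Fix a perfect matching $X$. Set aside the winner of auction $0$, and every agent $i$ whose item $X(i)$ is sold in one of the auctions $0,\dots,q-1$. These are at most $q+1$ agents, and each has $v_{i,X(i)}\le b_0$. Any other agent $i$ bids in the auction of her group $S_r$, $r\ge1$, while $X(i)$ is still free. Her bid is then at least $v_{i,X(i)}$, and so $v_{i,X(i)}\le b_r$. A group has at most $q$ agents, and therefore
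\[
\SW(X)\;\le\;(q+1)\,b_0+q\,(b_1+\dots+b_q)\;\le\;(q+1)\,\SW(Y).\qedhere
\]
\end{proof}

\paragraph{The constant.}
For $n\ge2$, the two-query guarantee of \citet{AFV26} is $1+\rho$, where $\rho\ge1$ solves $\rho(\rho-1)=n-2$. The proof above recovers it if we round more carefully. Let $p$ be the least positive integer with $p(p-1)\ge n-1$, and partition only the $n-1$ losers of auction $0$, into $p-1$ groups of size at most $p$. At most $p$ agents are now set aside, so the distortion is at most $p$. By minimality, $(p-1)(p-2)\le n-2$, which gives $p\le1+\rho$.

\section{Further Optimization Problems on Graphs}\label{sec:general}

We turn to the general setting of \citet{ABFV24}. The $n$ agents are now the nodes of a known graph $G=(\N,E)$, and the feasible solutions form a known family of subgraphs of the following kind.

\begin{definition}[\citealp{ABFV24}]\label{def:family}
Let $k$ be a positive integer. A family $\F$ of subgraphs of $G$ is a \emph{matching extending $k$-family} if no member of $\F$ has a node of degree more than $k$, and every matching of $G$ with at most $n/(3k)$ edges is contained in some member of $\F$.
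\end{definition}

\noindent\textbf{\emph{Ordinal-$k$-Max-on-Graphs}}: We are given $G$ and a matching extending $k$-family $\F$. Each agent $i$ has a hidden value $v_{i,j}\ge0$ for each neighbor $j$, and ranks her neighbors accordingly. The edge $\{i,j\}$ has weight $v_{i,j}+v_{j,i}$. The aim is to find $H\in\F$ of maximum total weight $w(H)$.

\medskip

Queries and distortion are as before, with $w$ in place of $\SW$. Items, if the problem has any, are \emph{dummy} agents whose values are known to be $0$. We may assume that every edge lies in some member of $\F$. This is automatic when $n\ge3k$, and otherwise the remaining edges can be deleted without changing the problem.

The weight of $X\in\F$ is a sum of \emph{terms} $v_{i,j}$, one for each ordered pair $(i,j)$ such that $\{i,j\}$ is an edge of $X$. Each agent is the first index of at most $k$ terms and the second index of at most $k$ terms. In particular, there are at most $kn$ terms.

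\subsection{The General Mechanism}

Mechanism~\ref{alg:general} holds the same auctions, with unmatched neighbors in the role of free items. If $n\ge3k(q+1)$, then its last line can be carried out, because $|M|\le q+1\le n/(3k)$. This condition holds for all $n\ge(3k+2)^2$, since then $n\ge3k\sqrt n+2\sqrt n\ge3k(\sqrt n+2)$. If the condition fails, we stop the loop after auction $0$, so that $M$ has at most one edge.

\begin{algorithm}[ht]
\caption{\textsc{General-GroupAuctions}}\label{alg:general}
\begin{algorithmic}[1]
\State Let $M=\emptyset$ and $S_0=\N$, and partition $\N$ arbitrarily into groups $S_1,\dots,S_q$ of size at most $q$
\For{$r=0,1,\dots,q$} \Comment{only $r=0$ if $n<3k(q+1)$}
  \State Each unmatched agent in $S_r$ bids her value for her top-ranked unmatched neighbor, if any
  \State Add to $M$ the edge on which a highest bid was made, if there is one
\EndFor
\State \Return any $Y\in\F$ that contains the matching $M$
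\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For Ordinal-$k$-Max-on-Graphs, the adaptive two-query mechanism \textsc{General-GroupAuctions} has distortion at most $4k(q+1)$ if $n\ge3k(q+1)$, and at most $3k^2(q+1)$ otherwise. In particular, its distortion is $O(\sqrt n)$ for every constant $k$.
\end{theorem}

\begin{proof}
Let $b_r$ be the winning bid of auction $r$, or $0$ if there is none. As before, $w(Y)\ge b_0+\dots+b_q$, and $b_0$ is the largest value in the instance. Fix $X\in\F$. If $n<3k(q+1)$, then $w(X)\le kn\,b_0\le3k^2(q+1)\,w(Y)$.

Otherwise all auctions are held. Set aside the terms $v_{i,j}$ of $w(X)$ in which $i$ or $j$ is covered by the final matching $M$. As $M$ covers at most $2(q+1)$ agents, there are at most $4k(q+1)$ such terms, and each is at most $b_0$. For any other term $v_{i,j}$, agent $i$ bids in the auction of her group $S_r$, $r\ge1$, while $j$ is still unmatched, so $v_{i,j}\le b_r$. At most $kq$ terms have their first index in a given group, and therefore
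\[
w(X)\;\le\;4k(q+1)\,b_0+kq\,(b_1+\dots+b_q)\;\le\;4k(q+1)\,w(Y).\qedhere
\]
\end{proof}

The loop takes $O(n^2)$ time. The last line does not involve the values, and it is easy for each of the further problems listed by \citet{ABFV24}. In General Graph Matching, Two-Sided Matching, General Graph $k$-Matching and $k$-Constrained Resource Allocation, every matching is feasible, so we return $M$. In Clique Packing, a complete graph is to be partitioned into cliques of size $k+1$; we put the edges of $M$ into different cliques and distribute the other nodes arbitrarily. In Short Cycle Packing, we seek disjoint cycles of length at most $\ell\ge3$ in a complete graph; we close each edge of $M$ into a triangle with a new node. In the last two problems there is enough room, since $|M|\le\max\{1,n/(3k)\}$.

\begin{corollary}
For constant $k$ and $\ell$, each of these six problems has a deterministic, adaptive two-query mechanism with polynomial running time and distortion $O(\sqrt n)$.
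\end{corollary}

\subsection{The Non-Adaptive Mechanism}

The proof that two queries suffice is complete. It remains to treat the mechanism \textsc{General-TwoQueries} of \citet{ABFV24}, whose queries depend only on the rankings. We state it with $\sqrt n$ rounded up and with all choices made among neighbors in $G$.

The agents take turns. Agent $i$ \emph{picks} her top-ranked neighbor $\alpha_i$ among those picked fewer than $q$ times so far. Dummy agents, and agents with no such neighbor, pick nobody. Each agent is then asked about her top-ranked neighbor and about her pick. The output $Y$ is a member of $\F$ of maximum \emph{revealed weight}, which is the weight computed with all unknown values replaced by $0$.

Here the groups are formed in the analysis, after the answers are known. Inequality~\eqref{eq:picks} below is obtained by the argument of \citet{ABFV24}. The paragraph after it replaces their Claim~1.

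\begin{theorem}\label{thm:nonadaptive}
For Ordinal-$k$-Max-on-Graphs, the non-adaptive mechanism \textsc{General-TwoQueries} has distortion at most $k(3q+1)$ if $n\ge3kq$, and at most $3k^2q$ otherwise.
\end{theorem}

\begin{proof}
The largest value $b_0$ is revealed and its edge lies in a member of $\F$, so $w(Y)\ge b_0$. Fix $X\in\F$. If $n<3kq$, then $w(X)\le kn\,b_0\le3k^2q\,w(Y)$. Assume from now on that $n\ge3kq$.

Let $a_i=v_{i,\alpha_i}$, or $a_i=0$ if $i$ picks nobody. A term of $w(X)$ can satisfy $v_{i,j}>a_i$ only if $j$ was picked $q$ times. There are at most $n/q\le q$ such agents $j$, and hence at most $kq$ such terms. Thus
\begin{equation}\label{eq:picks}
w(X)\le kq\,b_0+k\sum_{i\in\N}a_i .
\end{equation}

Now partition the agents who made a pick into groups, by repeating the following step. Declare a remaining agent $i$ with the largest $a_i$ a winner. Remove a group of $2q+1$ remaining agents (or all of them, if fewer remain) that includes every remaining $h$ whose edge $\{h,\alpha_h\}$ meets $\{i,\alpha_i\}$. This is possible, since each such $h$, including $i$, picked $i$, picked $\alpha_i$, or is $\alpha_i$. The edges of the winners form a matching of size at most $\lceil n/(2q+1)\rceil\le q\le n/(3k)$, which lies in a member of $\F$. The values $a_i$ of the winners are revealed, so by the choice of $Y$ they sum to at most $w(Y)$. Each winner has the largest $a_i$ in her group, so $\sum_{i\in\N}a_i\le(2q+1)\,w(Y)$. Substituting into \eqref{eq:picks} gives $w(X)\le k(3q+1)\,w(Y)$.
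\end{proof}

The proof also covers \textsc{Match-TwoQueries}, the version of this mechanism for One-Sided Matching with $n$ agents and $n$ items. There the picks may be any sufficiently representative assignment: no item is picked more than $q$ times, and in any matching at most $q$ agents prefer their item to their pick. These two properties give the bound on the group size and \eqref{eq:picks} with $k=1$, respectively, and the picking procedure above produces such an assignment. Every matching extends to a perfect one, so the distortion is at most $3q+1$ for all $n$.

\section{Conclusion and Open Problems}\label{sec:open}

The two-query upper bound comes from writing $n$ as $\sqrt n\cdot\sqrt n$. One factor limits how many items are sold, and the other limits how many agents each winner stands for.

We leave two questions. First, for One-Sided Matching our mechanism reaches distortion $\sqrt n+O(1)$ with $q+1$ rounds of queries, while the guarantee of \citet{ABFV24} is $2\sqrt n+O(1)$ with one round. What is the best leading constant, and does it depend on the number of rounds? Second, their two-query result for voting relies on the existence of approximately stable committees. Our count uses the fact that a matching gives each item to only one agent, so it does not apply to voting. Is there an equally direct proof in that setting?

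\end{document}
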